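# A Matrix-Tree Theorem for Markov Equivalent DAGs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The size of a Markov equivalence class can be computed by a polynomial-time recursion, but closed formulas have been known only for special graphs. We show that the size is always the determinant of an explicit matrix of factorials and zeros. The identity holds with arbitrary weights, and it implies that the parent sets of a random DAG in the class form a determinantal point process. Conversely, every integer determinant can be recovered from class sizes in logarithmic space, so the two problems are equivalent. We obtain algorithms for counting and exact sampling in polylogarithmic parallel time, a faster sequential counting algorithm, and conditional lower bounds.

## 1 Introduction

Directed acyclic graphs (DAGs) are the standard language for causal relations between random variables. Conditional independences determine a DAG only up to its Markov equivalence class (MEC), which consists of all DAGs with the same skeleton and v-structures (Verma and Pearl 1990). The size of the class is used to select interventions (He and Geng 2008). The frequencies of parent sets within the class determine the multiplicities of the possible causal effects (Maathuis, Kalisch, and Bühlmann 2009).

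Earlier work has approached the size in two ways. The first is by *formulas*. He, Jia, and Yu (2015) gave formulas for five types of graphs. He and Yu (2016) showed how the size depends on the number of dominating vertices, with coefficients that are found recursively. Engel and Schmid (2026) treat $t$-trees.

The second is by *algorithms*. After several exponential-time methods (He, Jia, and Yu 2015; Talvitie and Koivisto 2019), Wienöbst, Bannach, and Liśkiewicz (2021a; 2023) found the Clique-Picking algorithm, which needs $O(n^4)$ arithmetic operations. Liu, He, and Guo (2025) accelerated the generation of its subproblems, and Sharma (2023) extended it to background knowledge.

These algorithms follow a recursion whose depth can be linear. They do not tell us whether there is a general formula, whether the problem is inherently sequential, or whether linear time is possible.

Our main result is a formula for every MEC. For a chordal component with $k$ maximal cliques, we read a matrix of order $2k-1$ off a clique tree and prove that its determinant counts the DAGs. Markov equivalent DAGs thus join spanning trees and planar perfect matchings as objects counted by a determinant. As for spanning trees (Burton and Pemantle 1993), the inverse of the matrix gives all local statistics: the joint probability of any $j$ parent sets is a $j\times j$ determinant.

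We also prove that the determinant cannot be avoided. Counting Markov equivalent DAGs is *equivalent* to the integer determinant under logspace reductions. It therefore has fast parallel algorithms, but no product formula unless $\mathsf L=\mathsf{NL}$. Under the Strong Exponential Time Hypothesis (SETH), even approximate counting and sampling need essentially quadratic time.

Section 2 fixes the notation. Section 3 derives two identities for ancestral cliques, which Section 4 combines into the determinant formula. Section 5 presents the sequential algorithm, and Section 6 contains the complexity results. The main text gives sketches for the central results, and all proofs are in the appendix.

## 2 Preliminaries

For a graph $G=(V,E)$, let $n=|V|$ and $m=|E|$. We write $N(v)$ for the set of neighbors of $v$ and put $N[v]=N(v)\cup\{v\}$. The empty set counts as a clique.

In an orientation of $G$, let $\mathrm{pa}(v)$ be the set of parents of $v$, and let $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$. A vertex set is *ancestral* if it contains the parents of all its members. An *acyclic moral orientation* (AMO) is an acyclic orientation in which every parent set is a clique.

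An MEC is represented by a partially directed graph, its CPDAG. The undirected components of a CPDAG are undirected connected chordal graphs (UCCGs). The members of the class are obtained by choosing an AMO of each component independently (Andersson, Madigan, and Perlman 1997). We write $\#\mathrm{AMO}(G)$ for the number of AMOs of $G$, and $\#\mathrm{AMO}$ for the problem of computing the class size from a CPDAG.

From now on, $G$ is a UCCG with $k\le n$ maximal cliques. Every clique of $G$ is ancestral in some AMO, since a lexicographic BFS can visit it first (Rose, Tarjan, and Lueker 1976).

A *clique tree* $T$ has one node $x$ for each maximal clique $\iota(x)$, and the nodes containing any given vertex form a subtree. An edge $e=\{x,y\}$ has the *label* $\iota(e)=\iota(x)\cap\iota(y)$. We use the following facts (Blair and Peyton 1993).

1. A clique tree can be computed in linear time, and the maximal cliques have total size $O(n+m)$.
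2. The clique trees are the maximum spanning trees on the maximal cliques for the weights $|K\cap K'|$.
3. Delete an edge with label $S$, and let the remaining trees $T_1,T_2$ cover the vertex sets $V_1,V_2$. Then $V_1\cap V_2=S$, and no edge of $G$ joins the nonempty sets $V_1\setminus S$ and $V_2\setminus S$. Moreover, $T_i$ is a clique tree of the UCCG $G_i=G[V_i]$.

We call the nodes and the edges of $T$ its *cells*, so there are $2k-1$ cells. Put $\sigma(x)=1$ for nodes and $\sigma(x)=-1$ for edges. A cell $x$ *contains* a set $X$ if $X\subseteq\iota(x)$. The cells containing a given clique form a nonempty subtree.

## 3 Ancestral Cliques and AMOs

We count with weights from the start.

**Definition 1.** A *family* is a pair $(v,P)$ such that $v\notin P$ and $P\cup\{v\}$ is a clique. Each family has an indeterminate weight $w(v,P)$. Put
$$Z(G)=\sum_{\alpha\text{ AMO of }G}\ \prod_{v\in V}w(v,\mathrm{pa}_\alpha(v)).$$
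For cliques $S\subseteq X$, put
$$W(S,X)=\sum_{(v_1,\dots,v_d)}\ \prod_{i=1}^d w\big(v_i,\,S\cup\{v_1,\dots,v_{i-1}\}\big),$$
where the sum runs over the orderings of $X\setminus S$. In particular, $W(S,S)=1$. If $S\not\subseteq X$, put $W(S,X)=0$.

With unit weights, $Z(G)=\#\mathrm{AMO}(G)$, and $W(S,X)=|X\setminus S|!$ for $S\subseteq X$.

**Definition 2.** A *continuation* of a clique $X$ in $G$ is the list $(\mathrm{pa}_\alpha(v))_{v\notin X}$ of an AMO $\alpha$ in which $X$ is ancestral. Its weight is $\prod_{v\notin X}w(v,\mathrm{pa}_\alpha(v))$. Let $R_G(X)$ be the total weight of the distinct continuations of $X$.

Reordering an ancestral clique gives another AMO and changes no parent set outside the clique. This observation underlies Proposition 1 of Wienöbst, Bannach, and Liśkiewicz (2021a). Hence the AMOs in which $X$ is ancestral correspond to the pairs of an ordering of $X$ and a continuation of $X$. Note that $R_G(\emptyset)=Z(G)$ and that every $R_G(X)$ is a nonzero polynomial.

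The next lemma is known. It equates the two usual expressions for the standard imset of a decomposable model (Studený 2005).

**Lemma 1.** *For every AMO of $G$ and every $f\colon 2^V\to\mathbb Z$,*
$$\sum_{x\text{ cell}}\sigma(x)f(\iota(x))=f(\emptyset)+\sum_{v\in V}\big(f(\mathrm{fa}(v))-f(\mathrm{pa}(v))\big).$$

Applying it to a function that depends on the AMO shows that the quantities $R_G(X)$ satisfy *linear* equations.

**Proposition 1.** *For every clique $S$ of $G$,*
$$R_G(S)=\sum_{x\text{ cell}}\sigma(x)\,W(S,\iota(x))\,R_G(\iota(x)).$$

*Sketch of Proof.* In every AMO in which $S$ is ancestral, the ancestral nodes containing $S$ outnumber the ancestral edges containing $S$ by exactly one. We sum this identity over the AMOs. ∎

The second identity splits the graph at a smallest label.

**Proposition 2.** *Let $e$ be an edge of $T$ whose label $S$ has minimum size, and let $G_1,G_2$ be the graphs on its two sides, in either order. Let $X$ be a clique of $G_1$ with $|X|\ge|S|$. Then the continuations of $X$ in $G$ are exactly the unions of a continuation of $X$ in $G_1$ and a continuation of $S$ in $G_2$. In particular,*
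$$R_G(X)=R_{G_1}(X)\,R_{G_2}(S).$$

## 4 Counting AMOs with a Determinant

Root $T$ at any node $r$. Our matrix has one row for the root and two rows for each edge, one for each side of the edge.

**Definition 3.** Every cell $x$ has a *base* $S_x$ and a *side*.

- The root has base $\emptyset$, and its side consists of all cells.
- Let $e$ be an edge with lower endpoint $c$. Both $e$ and $c$ have base $\iota(e)$. The side of $c$ consists of $e$ and the cells below $e$. The side of $e$ consists of $e$ and the cells that are not below $e$.

The matrix $A$ is indexed by the cells and has the entries
$$A(x,y)=\begin{cases}W(S_x,\iota(y))&\text{if $y$ is on the side of $x$,}\\0&\text{otherwise.}\end{cases}$$

With unit weights, every entry is a factorial or zero.

**Theorem 1.** *For every UCCG $G$ and every rooted clique tree,*
$$Z(G)=\det A.$$
*More generally, if row $r$ is replaced by an arbitrary vector $y$, the determinant equals $\sum_x\sigma(x)\,y_x\,R_G(\iota(x))$.*

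*Sketch of Proof.* We use induction and split $T$ at a smallest label. Row operations reduce $A$ to the matrices of the two subtrees, coupled through one row and one column. Proposition 1 evaluates the blocks, and Proposition 2 shows that the claimed value factors in the same way. ∎

For a CPDAG, the size of the class is the determinant of the block diagonal matrix with one block per component.

**Example 1.** Consider the running example of Wienöbst, Bannach, and Liśkiewicz (2021a). Its clique tree is a path with the cells
$$\{1,2,3\},\quad\{2,3\},\quad\{2,3,4,5\},\quad\{2,3,5\},\quad\{2,3,5,6\}.$$
With the first cell as the root, we get
$$\#\mathrm{AMO}(G)=\det\begin{pmatrix}3!&2!&4!&3!&4!\\1!&0!&0&0&0\\0&0!&2!&1!&2!\\0&0&1!&0!&0\\0&0&0&0!&1!\end{pmatrix}=54.\qquad\diamond$$

**Example 2.** Adding $j$ dominating vertices to $G$ changes only the root row, which becomes $((|\iota(x)|+j)!)_x$. If $G$ is a tree with $n\ge2$ vertices, every cell has a single continuation. The count is then $(n-1)(j+2)!-(n-2)(j+1)!$, in agreement with He and Yu (2016). $\diamond$

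**Example 3.** Let $\mathcal K$ be a set of prescribed edge directions. Put $w(v,P)=1$ if $P$ contains every $u$ with $u\to v\in\mathcal K$, and $w(v,P)=0$ otherwise. Then $\det A$ counts the AMOs that respect $\mathcal K$.

For $S\subseteq X$, the entry $W(S,X)$ is zero if an arc of $\mathcal K$ enters $X\setminus S$ from outside $X$. Otherwise it is the number of orderings of $X\setminus S$ that respect $\mathcal K$. Counting with background knowledge is #P-complete (Wienöbst, Bannach, and Liśkiewicz 2021a), and we see that all of this hardness lies in the individual entries. $\diamond$

We now turn to the distribution of the parent sets. For a family $f=(v,P)$, write $f^-=P$ and $f^+=P\cup\{v\}$. Define a row vector $q_f$ and a column vector $p_f$, both indexed by the cells:
$$q_f(x)=W(f^+,\iota(x)),\qquad p_f(x)=\begin{cases}W(S_x,f^-)&\text{if a cell on the side of $x$ contains $f^+$,}\\0&\text{otherwise.}\end{cases}$$

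**Theorem 2.** *Fix positive weights and draw an AMO with probability proportional to its weight. For families $f,g$, put*
$$\kappa(f,g)=w(g)\,\big(q_fA^{-1}p_g-W(f^+,g^-)\big).$$
*Then, for all distinct families $f_1=(v_1,P_1),\dots,f_j=(v_j,P_j)$,*
$$\Pr\big[\mathrm{pa}(v_1)=P_1,\dots,\mathrm{pa}(v_j)=P_j\big]=\det\big(\kappa(f_a,f_b)\big)_{a,b=1}^j.$$

Thus the families of a uniformly random member of an MEC form a determinantal point process. There may be exponentially many families, but a single matrix inverse gives all their joint probabilities.

## 5 The Clique-Merging Algorithm

Reading the induction behind Theorem 1 from the bottom up gives a short algorithm. It uses no recursion, no forbidden prefixes, and no division.

> **Algorithm 1: Clique-Merging.**
> **Input:** A UCCG $G$. **Output:** $\#\mathrm{AMO}(G)$.
>
> 1. Compute a clique tree. Make each node $x$ a *block* of its own and set $z[x]\gets1$.
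> 2. For each edge $e$, in order of nonincreasing $|\iota(e)|$:
>    - Let $B_1,B_2$ be the blocks of the endpoints of $e$.
>    - For $i=1,2$, set $a_i\gets\sum_{x\in B_i,\ \iota(e)\subseteq\iota(x)}|\iota(x)\setminus\iota(e)|!\cdot z[x]$.
>    - Multiply $z$ by $a_2$ on $B_1$ and by $a_1$ on $B_2$. Set $z[e]\gets-a_1a_2$.
>    - Merge $B_1$, $\{e\}$, and $B_2$ into one block.
> 3. Return $\sum_x|\iota(x)|!\cdot z[x]$.

**Example 4.** In Example 1, the edge $\{2,3,5\}$ gives $a_1=a_2=1$. The edge $\{2,3\}$ then gives $a_1=1$ and $a_2=2-1+2=3$. Hence $z=(3,-3,1,-1,1)$, and the output is $18-6+24-6+24=54$. $\diamond$

Let $\omega$ be the exponent of matrix multiplication.

**Theorem 3.** *Algorithm 1 returns $\#\mathrm{AMO}(G)$ using $O(k^2+n)$ arithmetic operations. The clique tree and all containment tests can be computed in time $O(k(n+m))$, and also in time $n^{\omega+o(1)}$.*

Clique-Picking needs $O(k^2(n+m))$ operations in the same cost model. In both algorithms, the integers have $O(n\log n)$ bits.

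## 6 The Complexity of #AMO

The class $\mathsf{GapL}$ consists of the differences of two functions that count the accepting paths of a logspace machine. The integer determinant is complete for it (see Mahajan and Vinay 1997). It lies in $\mathsf{NC}^2$, that is, it has uniform circuits of polynomial size and depth $O(\log^2n)$ (see Cook 1985).

All our lower bounds use split graphs. Take a clique $C$ and an independent set of *outer* vertices. Each outer vertex $u$ is specified by its *gap* $M_u=C\setminus N(u)$, a nonempty proper subset of $C$. Let $\Phi(\lambda)$ be the polynomial whose coefficient at $\lambda^j$ counts the AMOs in which exactly $j$ outer vertices have a child.

**Lemma 2.** *With $\gamma(d)=d\cdot d!$, we have*
$$\Phi(\lambda)=\sum_{j\ge0}\lambda^j\sum_{\substack{u_1,\dots,u_j\\ M_{u_1}\supsetneq\dots\supsetneq M_{u_j}}}\gamma(t_0-t_1)\cdots\gamma(t_{j-1}-t_j)\;t_j!\,,$$
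*where $t_0=|C|$ and $t_i=|M_{u_i}|$. In particular, replacing every outer vertex by $z\ge0$ copies changes the polynomial to $\Phi(z\lambda)$.*

Class sizes can therefore count chains of sets, and chains can encode paths.

**Theorem 4.** *The problem $\#\mathrm{AMO}$ is equivalent to the integer determinant:*

1. *From a CPDAG, one can compute in logspace an integer matrix whose determinant is the size of the class. Hence $\#\mathrm{AMO}$ is in $\mathsf{GapL}$ and in $\mathsf{NC}^2$.*
2. *The integer determinant can be computed in logspace with nonadaptive queries to $\#\mathrm{AMO}$ on split graphs.*

Sums, products, and quotients of polynomially many logspace-computable integers are again computable in logspace (Hesse, Allender, and Barrington 2002). So no formula with a bounded nesting of these operations gives the class size, unless $\mathsf L=\mathsf{NL}$.

Sampling can be parallelized as well.

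**Theorem 5.** *There are uniform circuits of polynomial size and depth $O(\log^2n)$ that, given a CPDAG and fair random bits, report failure with probability at most $2^{-n}$ and otherwise output an exactly uniform member of the class.*

*Sketch of Proof.* Every block of Algorithm 1 draws an ordered maximal clique, independently of the other blocks. The probabilities are given by cofactors. A reachability computation then selects the blocks whose choices are used. ∎

Finally, we bound the sequential run time from below. Split graphs and set containment are common sources of quadratic lower bounds (Borassi, Crescenzi, and Habib 2016). A conditional lower bound for extending partially directed graphs was given by Wienöbst, Bannach, and Liśkiewicz (2021b).

**Theorem 6.**

1. *Assume SETH for randomized algorithms, and let $\varepsilon>0$. No algorithm with run time $O((n+m)^{2-\varepsilon})$ approximates $\#\mathrm{AMO}$ within a factor of 2, or samples AMOs within total variation distance $1/6$ of uniform. This holds even for split graphs with cliques of size $O_\varepsilon(\log n)$.*
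2. *Let $c\ge2$. If $\#\mathrm{AMO}$ can be computed modulo a given prime with $O(\log n)$ bits in time $O(n^c)$, then triangles in $n$-vertex graphs can be detected in time $O(n^c)$.*

Modulo such a prime, Algorithm 1 runs in time $n^{\omega+o(1)}$. This matches the best known bound for triangle detection, so improving the exponent would also improve that bound.

## 7 Conclusion

One matrix, read off a clique tree, gives the size of a Markov equivalence class and the joint distribution of its parent sets. Counting the class is exactly as hard as computing a determinant, up to logspace reductions. We have not evaluated the algorithms experimentally. The optimal bit complexity of exact counting also remains open, since Theorem 3 counts operations on large integers.

# Appendix: Detailed Proofs

The proofs follow the order of the main text. One auxiliary lemma, marked with $\star$, appears only here.

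## Proofs of Section 3: Ancestral Cliques and AMOs

**Proof of Lemma 1.** By Möbius inversion, every $f$ is a linear combination of the indicator functions $f_Q(Y)=[Q\subseteq Y]$. It suffices to treat these.

For $f_Q$, the left side is the number of nodes containing $Q$ minus the number of edges containing $Q$. This is 1 if $Q$ is a clique, because these cells form a nonempty subtree. Otherwise it is 0.

The right side is 1 for $Q=\emptyset$. For $Q\ne\emptyset$, it counts the $v\in Q$ with $Q\subseteq\mathrm{fa}(v)$. If $Q$ is not a clique, there is no such vertex, since $\mathrm{fa}(v)$ is a clique. If $Q$ is a clique, its last vertex is the only one. ∎

**Proof of Proposition 1.** Fix an ordering of $S$. Let $\alpha$ be an AMO in which $S$ is ancestral and has this ordering. Define $f(Y)=1$ if $S\subseteq Y$ and $Y$ is ancestral in $\alpha$, and $f(Y)=0$ otherwise. We evaluate the right side of Lemma 1.

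By acyclicity, $\mathrm{pa}(v)$ is ancestral if, and only if, $\mathrm{fa}(v)$ is. So every $v\notin S$ contributes zero. For $v\in S$, we have $f(\mathrm{pa}(v))=0$ and $\mathrm{fa}(v)\subseteq S$. Such a vertex contributes 1 if it is the last vertex of $S$, and zero otherwise. Finally, $f(\emptyset)=1$ exactly if $S=\emptyset$. In all cases,
$$\sum_x\sigma(x)\,\big[S\subseteq\iota(x)\text{ and $\iota(x)$ is ancestral in }\alpha\big]=1.$$

Multiply this by $\prod_{v\notin S}w(v,\mathrm{pa}_\alpha(v))$ and sum over $\alpha$. The right side becomes $R_G(S)$. On the left, fix a cell with $X=\iota(x)\supseteq S$. An $\alpha$ in which $X$ is ancestral is given by an arbitrary ordering $(v_1,\dots,v_d)$ of $X\setminus S$ and an arbitrary continuation of $X$. Here $\mathrm{pa}(v_i)=S\cup\{v_1,\dots,v_{i-1}\}$. These AMOs contribute $\sigma(x)W(S,X)R_G(X)$. ∎

**$\star$ Lemma 3.** *If $|\iota(x)|\ge s$ for all cells $x$, then every AMO has exactly $s$ vertices with fewer than $s$ parents. They are the first $s$ vertices of every ancestral clique of size at least $s$.*

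*Proof.* Apply Lemma 1 to $f(Y)=\min(|Y|,s)$. The left side is $ks-(k-1)s=s$. The right side counts the vertices with fewer than $s$ parents. The second claim holds because the $i$-th vertex of an ancestral clique has $i-1$ parents. ∎

**Proof of Proposition 2.** Let $s=|S|$, so every cell has size at least $s$. Let $\alpha$ be an AMO in which $X$ is ancestral. By Lemma 3, every vertex outside $X$ has at least $s$ parents.

Fix a topological ordering of $\alpha$, and let $v$ be the first vertex of $V_2\setminus S$. All neighbors of $v$ lie in $V_2$, so $\mathrm{pa}(v)\subseteq S$. Since $v\notin X$, it follows that $\mathrm{pa}(v)=S$. Thus $S$ precedes all of $V_2\setminus S$.

Consequently, $S$ is ancestral in $\alpha[V_2]$. The vertices of $V_1$ have the same parents in $\alpha$ and in $\alpha[V_1]$, and the vertices of $V_2\setminus S$ have the same parents in $\alpha$ and in $\alpha[V_2]$. So the continuation of $X$ has the stated form.

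Conversely, take an AMO of $G_1$ in which $X$ is ancestral, and a continuation of $S$ in $G_2$. Together they orient each edge of $G$ exactly once. All parent sets are cliques, and $X$ is ancestral. The orientation is acyclic on $V_1$ and on $V_2\setminus S$, and no edge points from $V_2\setminus S$ to $V_1$. Hence it is an AMO. ∎

## Proofs of Section 4: Counting AMOs with a Determinant

**Proof of Theorem 1.** We work over the field of rational functions in the weights. Let $A[y]$ be the matrix $A$ with row $r$ replaced by $y$, and put
$$\rho(y)=\sum_x\sigma(x)\,y_x\,R_G(\iota(x)).$$
We prove $\det A[y]=\rho(y)$ by induction on $k$. The first claim then follows from Proposition 1 with $S=\emptyset$. For $k=1$, both sides equal $y_r$.

Let $k>1$. Choose an edge $e$ whose label $S$ has minimum size, and let $c$ be its lower endpoint. Deleting $e$ leaves a tree $T_1$ rooted at $r$ and a tree $T_2$ rooted at $c$. Let $\Gamma_i$ be the set of cells of $T_i$, and let $A_i$ and $\rho_i$ be its matrix and its linear form. We order rows and columns as $(\Gamma_1,e,\Gamma_2)$.

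Put $R_i=R_{G_i}(S)$ and $b_i=(W(S,\iota(x)))_{x\in\Gamma_i}$. Proposition 1 gives $\rho_i(b_i)=R_i$. Every cell has size at least $|S|$, so Proposition 2 gives
$$\rho(y_1,y_e,y_2)=\rho_1(y_1)\,R_2-y_e\,R_1R_2+R_1\,\rho_2(y_2).\tag{1}$$

*Step 1: Row operations.* Row $e$ of $A$ is $(b_1,1,0)$, and row $c$ is $(0,1,b_2)$.

Consider a row $x\in\Gamma_1\setminus\{r\}$. On $\Gamma_1$, it agrees with row $x$ of $A_1$. The side of $x$ contains either all or none of $\{e\}\cup\Gamma_2$. If the row has a nonzero entry there, then $S_x\subseteq V_1\cap V_2=S$. As $S_x$ is a label, the choice of $e$ forces $S_x=S$. The entries on $\{e\}\cup\Gamma_2$ are then $(1,b_2)$, and we clear them by subtracting row $c$.

In the same way, we use row $e$ to clear the rows in $\Gamma_2\setminus\{c\}$ on the columns $\Gamma_1\cup\{e\}$. The determinant is unchanged, and the rows are now:

| Row | Entries |
|---|---|
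| $r$ | $y$ |
| $x\in\Gamma_1\setminus\{r\}$ | $(A_1(x,\cdot),\,0,\,0)$ |
| $e$ | $(b_1,\,1,\,0)$ |
| $c$ | $(0,\,1,\,b_2)$ |
| $x\in\Gamma_2\setminus\{c\}$ | $(0,\,0,\,A_2(x,\cdot))$ |

*Step 2: The vectors $y=(y_1,0,0)$.* The matrix is block lower triangular with diagonal blocks $A_1[y_1]$, $(1)$, and $A_2[b_2]$. By induction, its determinant is $\rho_1(y_1)\rho_2(b_2)=\rho_1(y_1)R_2$. By (1), this equals $\rho(y)$.

*Step 3: The rows indexed by $\{e\}\cup\Gamma_2$.* If $y$ is one of these rows, the determinant is zero. We check that $\rho(y)=0$ as well. For the rows $e$ and $c$, equation (1) gives $R_1R_2-R_1R_2=0$. For $x\in\Gamma_2\setminus\{c\}$, it gives $R_1\,\rho_2(A_2(x,\cdot))$. By induction, the second factor is a determinant with two equal rows.

*Step 4: All vectors.* On the columns $\{e\}\cup\Gamma_2$, the rows of Step 3 form a square matrix with determinant $\det A_2[b_2]=R_2\neq0$. Hence the vectors of Steps 2 and 3 span the whole space. Both $\det A[y]$ and $\rho(y)$ are linear in $y$, so they agree everywhere. ∎

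**Proof of Theorem 2.** We pass to a larger matrix in which each weight occurs in a single column. This device is modeled on the proof of the Eynard–Mehta theorem by Borodin and Rains (2005).

A *run* from $S$ to $X$ is a sequence of families $f_1,\dots,f_d$ with $f_1^-=S$, $f_i^+=f_{i+1}^-$, and $f_d^+=X$. For $S\subsetneq X$, the runs correspond to the orderings of $X\setminus S$, so their total weight is $W(S,X)$. We need one observation.

$(*)$ *If $X\supsetneq S_x$ is a clique, then either all or none of the cells containing $X$ are on the side of $x$.*

This is trivial for $x=r$. Otherwise, these cells form a subtree that avoids the edge defining the side of $x$, because that edge has the label $S_x$.

For cells $x,y$ and families $f,g$, define
$$\begin{aligned}
A_0(x,y)&=[\iota(y)=S_x\text{ and $y$ is on the side of }x],\\
U(x,f)&=[f^-=S_x\text{ and a cell on the side of $x$ contains }f^+],\\
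J(f,g)&=[f^+=g^-],\qquad F(f,y)=[f^+=\iota(y)].
\end{aligned}$$
Let $D$ be the diagonal matrix of the weights. The matrix $JD$ is nilpotent, so $\det(I-JD)=1$ and $H=(I-JD)^{-1}=\sum_i(JD)^i$.

The entry $(UDHF)(x,y)$ is the total weight of the runs from $S_x$ to $\iota(y)$ whose set $f_1^+$ lies in a cell on the side of $x$. By $(*)$, this condition says that $y$ is on the side of $x$. Hence $A=A_0+UDHF$. The same expansion into runs gives
$$(HF)(f,\cdot)=q_f,\qquad\big(U(I+DHJ)\big)(\cdot,g)=p_g,\qquad(HJ)(f,g)=W(f^+,g^-).\tag{2}$$

By the Schur complement formula and Theorem 1, the matrix
$$\hat A=\begin{pmatrix}A_0&UD\\-F&I-JD\end{pmatrix}$$
has determinant $Z(G)$ for all weights. Block elimination shows that
$$\hat A^{-1}\begin{pmatrix}U\\-J\end{pmatrix}=\begin{pmatrix}Y_1\\Y_2\end{pmatrix},\qquad Y_1=A^{-1}U(I+DHJ),\qquad Y_2=HFY_1-HJ.$$
By (2), we have $Y_2D=\kappa$.

Now multiply each $w(f)$ by $1+\theta_f$, where the $\theta_f$ are indeterminates, and put $\Theta=\mathrm{diag}(\theta_f)$. This adds $\binom{U}{-J}D\Theta$ to the second block column of $\hat A$. The determinant is therefore multiplied by $\det(I+\kappa\Theta)$. By the definition of $Z(G)$, this means
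$$\mathbb E\prod_{v\in V}\big(1+\theta_{(v,\mathrm{pa}(v))}\big)=\det(I+\kappa\Theta).$$
Comparing the coefficients of $\theta_{f_1}\cdots\theta_{f_j}$ proves the theorem. ∎

## Proofs of Section 5: The Clique-Merging Algorithm

**Proof of Theorem 3.** We use unit weights. Each block $B$ is a subtree of $T$, and hence a clique tree of the graph $G_B$ induced by the vertices it covers. We claim that
$$z[x]=\sigma(x)\,R_{G_B}(\iota(x))\qquad\text{for all }x\in B.$$

This holds initially. When $e$ is processed, Proposition 1 gives $a_i=R_{G_{B_i}}(\iota(e))$. The label of $e$ has minimum size in the merged block, so Proposition 2 shows that the update preserves the claim. By Proposition 1 with $S=\emptyset$, the output is $\#\mathrm{AMO}(G)$.

The factorials take $O(n)$ operations, and each of the $k-1$ merges takes $O(k)$. For the containment tests, mark the vertices of a label and count the marked vertices in every cell. This takes time $O(n+m)$ per label. Alternatively, multiply the cell–vertex incidence matrix by its transpose, which gives all intersection sizes in time $n^{\omega+o(1)}$. ∎

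## Proofs of Section 6: The Complexity of #AMO

**Proof of Lemma 2.** Give a family $(u,P)$ the weight $\lambda$ if $u$ is an outer vertex and $P\ne N(u)$. Give all other families the weight 1. Then $\Phi(\lambda)=R_G(\emptyset)$. The star with center $C$ and leaves $N[u]$ is a clique tree, and its labels are the sets $N(u)$.

If $N(u)$ is ancestral, then $\mathrm{pa}(u)=N(u)$. Hence $R_G(N[u])=R_G(N(u))$. Similarly, $R_G(C)=1$.

Let $S\subseteq N(u)$ and $d=|N(u)\setminus S|$. Then $W(S,N(u))=d!$. Also $W(S,N[u])=d!+\lambda\,d\cdot d!$, where the first term counts the orderings in which $u$ comes last. For $S\subseteq C$, Proposition 1 now reads
$$R_G(S)=|C\setminus S|!+\lambda\sum_{u\,:\,S\subsetneq N(u)}\gamma\big(|N(u)\setminus S|\big)\,R_G(N(u)).$$
Unrolling this from $S=\emptyset$ gives the formula. With $z$ copies of each outer vertex, each chain of length $j$ occurs $z^j$ times. ∎

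**Proof of Theorem 4.** Undirected connectivity is in logspace (Reingold 2008). So are iterated addition, iterated multiplication, and division of integers (Hesse, Allender, and Barrington 2002). We compose a constant number of logspace computations.

*Part 1.* We can find the undirected components of the CPDAG, so it suffices to construct $A$ for a UCCG. If the UCCG is complete, then $A=(n!)$.

Otherwise, let $K$ be a maximal clique. In any clique tree, choose an edge at $K$ whose label $S$ has maximum size, and let $K'$ be its other endpoint. Pick $u\in K\setminus S$ and $v\in K'\setminus S$. By Fact 3 in Section 2, $N(u)\cap N(v)=S$.

No other maximal clique contains $S\cup\{u\}$, since the first edge on the path to it would have a larger label. Therefore
$$K=\bigcap_{a\in(N(u)\cap N(v))\cup\{u\}}N[a].$$
We list these intersections for all pairs $(u,v)$, keep the maximal cliques among them, and remove duplicates.

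Next, order the pairs of maximal cliques by nonincreasing intersection size, breaking ties lexicographically. A pair belongs to the tree built by Kruskal's algorithm exactly if its members are not connected by earlier pairs. This is a connectivity test, as observed by Nisan and Ta-Shma (1995). By Fact 2, the result is a clique tree. Further connectivity tests give the sides, and the entries of $A$ are factorials or zero.

*Part 2.* The determinant is in $\mathsf{GapL}$, and the configuration graph of a logspace machine can be layered by time. So it suffices to solve the following problem. We are given a digraph with nonempty layers $\Lambda_1,\dots,\Lambda_h$, in which every arc goes from a layer to the next one. We must count the paths from $\Lambda_1$ to $\Lambda_h$.

Let $b$ be the largest size of a layer, and let $\mathrm{In}(u)$ be the set of in-neighbors of $u$. Let $C$ consist of the vertices of the digraph, disjoint new sets $Q_1,\dots,Q_h$ of size $b$, and one further element. For each $u\in\Lambda_i$, create an outer vertex with the gap
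$$M_u=\{u\}\cup\mathrm{In}(u)\cup Q_u\cup\bigcup_{j<i}Q_j\cup\bigcup_{j<i-1}\Lambda_j,$$
where $Q_u$ consists of the first $b-|\mathrm{In}(u)|$ elements of $Q_i$.

The size of $M_u$ is $1+ib+\sum_{j<i-1}|\Lambda_j|$. It depends only on $i$ and is strictly increasing in $i$. Hence $\Phi$ has degree at most $h$, and a chain of $h$ gaps uses every layer once.

Let $u'\in\Lambda_{i-1}$ and $u\in\Lambda_i$. Then $M_{u'}\setminus\{u'\}\subseteq M_u$. So $M_{u'}\subseteq M_u$ holds exactly if $u'\in\mathrm{In}(u)$. The chains of length $h$ are thus the paths to be counted.

In Lemma 2, all these chains have the same weight $\beta>0$, which is computable in logspace. If $\nu$ is the number of paths, the $h$-th finite difference of $\Phi$ is
$$\sum_{z=0}^h(-1)^{h-z}\binom hz\Phi(z)=h!\,\beta\,\nu.$$
Each $\Phi(z)$ is the number of AMOs of the split graph with $z$ copies of every outer vertex. So $h+1$ nonadaptive queries give $\nu$. ∎

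**Proof of Theorem 5.** We treat the components independently and use unit weights. We rely on the following result of Wienöbst, Bannach, and Liśkiewicz (2021a, Proposition 3 and the claims in its proof).

> For every rooted clique tree and every AMO, there is exactly one node $x$ such that $\iota(x)$ is ancestral and no prefix of the ordering of $\iota(x)$ is, as a set, a label on the path from the root to $x$.

Fix the order of the edges in Algorithm 1. The $2k-1$ blocks that occur form a binary *merge tree*, whose leaves are the nodes of $T$. For a block $B$, let $S_B$ be the label of the edge that merges it with its sibling. For the final block, let $S_B=\emptyset$. Then $S_B$ is a clique of $G_B$, and all cells of $B$ have size at least $|S_B|$. We abbreviate $R_B=R_{G_B}$.

The blocks can be found by connectivity tests. By Theorem 1, each $R_B(\iota(x))$ is a cofactor. All these data are thus computable in $\mathsf{NC}^2$.

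*Decomposition.* Root each block $B$ at its highest node and fix an ordering of $S_B$. Consider the pairs $(x,\pi)$ in which $x\in B$ is a node containing $S_B$, and $\pi$ is an ordering of $\iota(x)$ that begins with the fixed ordering of $S_B$. Call such a pair *admissible* if $\pi$ satisfies the prefix condition above in $B$.

By Lemma 3, if $S_B$ is ancestral in an AMO of $G_B$, then every ancestral maximal clique begins with $S_B$. So a continuation of $S_B$ corresponds to an admissible pair $(x,\pi)$ together with a continuation of $\iota(x)$ in $G_B$.

Let $\mathcal B(B,x)$ be the set of blocks that branch off the path from $B$ down to the leaf $x$ in the merge tree. Apply Proposition 2 along this path. It shows that a continuation of $\iota(x)$ in $G_B$ is a free choice of a continuation of $S_{B'}$ in $G_{B'}$ for each $B'\in\mathcal B(B,x)$.

*The sampler.* Independently for every block $B$, draw an admissible pair $(x_B,\pi_B)$, where $(x,\pi)$ has probability $R_B(\iota(x))/R_B(S_B)$. Declare the final block *active*. Whenever $B$ is active, the blocks in $\mathcal B(B,x_B)$ are active as well. This is a reachability problem and hence in $\mathsf{NC}^2$.

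Each active block $B$ assigns to every $v\in\iota(x_B)\setminus S_B$ its predecessors in $\pi_B$ as parents. By induction on the merge tree, this procedure, started at $B$, produces each continuation of $S_B$ with probability
$$\frac{R_B(\iota(x))}{R_B(S_B)}\prod_{B'\in\mathcal B(B,x)}\frac1{R_{B'}(S_{B'})}=\frac1{R_B(S_B)}.$$
For the final block, this is a uniform AMO.

*Drawing a pair.* In one trial, choose a node $x\in B$ containing $S_B$ with probability proportional to $|\iota(x)\setminus S_B|!\,R_B(\iota(x))$. Order $\iota(x)\setminus S_B$ uniformly, and accept if the pair is admissible. An accepted pair has the required distribution. Each of the at most $k$ node weights is at most $R_B(S_B)$, and the admissible pairs have total weight $R_B(S_B)$. So we accept with probability at least $1/k$.

With fair bits, we choose $x$ by drawing an integer below the next power of two and rejecting if it is out of range. For the ordering, we give all $n$ vertices random keys of $2\lceil\log_2n\rceil$ bits and reject if any two coincide. A trial then succeeds with probability at least $1/(4k)$.

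We run polynomially many trials per block in parallel and take the first success. The probability that some block has no success can be made at most $2^{-n}$. Conditioned on success in all blocks, the pairs are independent and have the required distributions. ∎

**Proof of Theorem 6.** *Part 1.* We use the orthogonal vectors bound of Williams (2005) in the following form. Under SETH, for every $\delta>0$ there is a constant $a$ such that the following problem has no algorithm with run time $O(\ell^{2-\delta})$. Given collections $\mathcal X,\mathcal Y$ of $\ell$ subsets each of $\{1,\dots,d\}$, where $d=\lceil a\log\ell\rceil$, decide whether $X\subseteq Y$ for some $X\in\mathcal X$ and $Y\in\mathcal Y$. We take $\delta=\varepsilon/2$ and remove repeated sets from each collection.

Let
$$C=\{1,\dots,d\}\cup\{p_1,\dots,p_{2d}\}\cup\{q_1,\dots,q_{2d}\}\cup\{*\},$$
and put $t=|C|=5d+1\le6d$. For all $X\in\mathcal X$, $Y\in\mathcal Y$, and $1\le i\le2d$, create outer vertices with the gaps
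$$X\cup\{p_1,\dots,p_i\}\qquad\text{and}\qquad Y\cup\{p_1,\dots,p_{2d}\}\cup\{q_1,\dots,q_i\}.$$

If some $X\subseteq Y$, there is a chain of $4d$ gaps. Otherwise, no chain contains gaps of both kinds. The gaps of one kind have at most $3d$ different sizes, so every chain then has length at most $3d$.

All gaps are distinct, so a chain is determined by an ordered partition of $C$. There are at most $t^t$ such partitions. In Lemma 2, each chain has weight at most $2^t\,t!\le(2t)^t$. Thus $\Phi(1)\le(2t^2)^t$.

Replace every outer vertex by $z=5(2t^2)^6$ copies, so that $z^d\ge5\Phi(1)$. The resulting graph has $\ell\,(\log\ell)^{O(1)}$ vertices and edges, and its cliques have size at most $t$.

Call an AMO *long* if more than $3d$ outer vertices have a child. By Lemma 2, at most $z^{3d}\Phi(1)\le z^{4d}/5$ AMOs are not long. A no-instance has no long AMO, whereas a yes-instance has at least $z^{4d}$ of them.

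A factor-2 approximation therefore distinguishes the two cases. So does one approximate sample: it is long with probability at least $5/6-1/6=2/3$ in a yes-instance, and at most $1/6$ in a no-instance. Either algorithm would solve the containment problem in time $O(\ell^{2-\varepsilon/2})$.

*Part 2.* Let $G'$ be a graph with $\ell\ge2$ vertices. Let $C$ consist of two copies of its vertex set and a further set $Q$ of size $\ell$. For each vertex $v$ of $G'$, create two outer vertices with the following gaps.

- The gap $M_v$ contains $v$ in the first copy and the neighbors of $v$ in the second. It is filled up to size $\ell$ with elements of $Q$.
- The gap $M'_v$ contains the neighbors of $v$ in the first copy, all other vertices in the second copy, and all of $Q$. It has size $2\ell$.

Then $M_u\subseteq M'_v$ holds exactly if $u$ and $v$ are adjacent and have no common neighbor. Let $\nu<\ell^2$ be the number of such ordered pairs. The graph $G'$ has a triangle if, and only if, $\nu<2|E(G')|$.

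By Lemma 2, $\Phi$ has degree at most two, and
$$\Phi(2)-2\Phi(1)+\Phi(0)=2\,\gamma(\ell)^2\,\ell!\cdot\nu.$$
The three values are the numbers of AMOs of graphs with at most $7\ell$ vertices, which can be built in time $O(\ell^2)$. A linear sieve finds a prime $p$ with $\ell^2<p\le2\ell^2$ within the same time. The factor $2\gamma(\ell)^2\ell!$ is invertible modulo $p$, so the three values modulo $p$ determine $\nu$. ∎
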